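# The number of communication rounds needed for private and efficient estimation from non-randomly distributed data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Non-randomly distributed data; Differential privacy; Communication rounds; Minimax rate

**Abstract.** This paper determines how many rounds of communication are needed to match the global estimator under differential privacy when an i.i.d. sample is divided among workers by an unknown rule. Consider $N$ records, $K\ge4$ workers, and correctly specified models with $d$ parameters and log-likelihood of smoothness $s$. Up to logarithms, the minimax error of $(\varepsilon,\delta)$-private protocols with $R$ rounds is
$$N^{-1/2}+m^{-1}+m^{-2(s+s^2+\cdots+s^R)/d},\qquad m=N\varepsilon/\sqrt K .$$
For general M-estimation the same holds with $s-1$ in place of $s$. The number of rounds needed for asymptotic efficiency is found exactly. For likelihoods with a Lipschitz Hessian, and fixed $K$ and $\varepsilon$, it equals $1+\lfloor\log_3(1+d/6)\rfloor$, whereas one round suffices for randomly distributed data. The lower bounds allow unlimited messages and computation. We also show that one round fails for ordinary logistic regression of growing dimension.

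## 1. Introduction

Where a record is stored often depends on what it contains. One hospital treats the severe cases, and another registry holds the controls. The pooled records may be a random sample even though no single site's records are. When the sites cannot share records, the analyst wants the accuracy of a pooled analysis, a formal privacy guarantee, and as few exchanges as possible.

For randomly distributed data, averaging and one-step methods attain the efficiency of the global estimator in one or two rounds (Zhang et al., 2012; Huang and Huo, 2019; Jordan et al., 2019). For non-randomly distributed data, Wang et al. (2021) and Pan et al. (2022) obtain efficiency in two rounds by first collecting a pilot sample of raw records. Liu et al. (2026) replace that sample by a synthetic one, drawn from fitted local models. They observe that their method needs the local densities and remains open to reconstruction attacks, and they call for a differentially private treatment. This raises the question of whether two rounds still suffice under such a guarantee, and if not, how many are needed.

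Existing results do not answer it. Optimal errors under per-worker privacy are known for several problems (Lowy and Razaviyayn, 2023; Cai et al., 2024; Gao et al., 2024), but they do not quantify the rounds that privacy itself requires. Auddy, Peng and Paul (2026) give a private two-round M-estimator for identically distributed clients, with a lower bound that does not depend on the number of rounds. Interaction is known to help in the local model, where every record is privatized separately (Smith et al., 2017; Dagan and Feldman, 2020), and Joseph et al. (2020) separate successive rounds there by pointer chasing. Those bounds do not cover workers who jointly process many records. Auddy, Cai and Chakraborty (2026) study interaction when variables, rather than records, are split.

In this paper we find the minimax rate for every number of rounds, and the exact number of rounds needed for efficiency. Table 1 gives the answer for losses with a Lipschitz Hessian, the smoothness used by Liu et al. (2026). No fixed number of rounds works in all dimensions. In particular, for $d\ge48$, no way of constructing a private pilot yields an efficient two-round method for all such models.

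**Table 1.** Largest dimension $d$ in which $R$ private rounds suffice for efficiency for every loss with a Lipschitz Hessian ($K\ge4$ and $\varepsilon$ fixed).

| | $R=1$ | $R=2$ | $R=3$ | any $R$ |
|---|---|---|---|---|
| Correctly specified model | 11 | 47 | 155 | $6\cdot3^R-7$ |
| General M-estimation | 7 | 23 | 55 | $8\cdot2^R-9$ |

Section 2 describes the setting and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. The proposed estimation

### 2.1. Problem setup

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,N$, be i.i.d. with law $P$, and let $P_N$ be their empirical measure. We write $Pg=\int g\,dP$. A known loss $l(z;\theta)$ is defined on $\Theta=[-1,1]^d$, and $\theta^*$ minimizes $Pl(\cdot;\theta)$. Put
$$I=P\nabla^2l(\cdot;\theta^*),\qquad \bar\theta=\theta^*-I^{-1}P_N\nabla l(\cdot;\theta^*).$$
Under the assumptions of Section 3, the global estimator equals $\bar\theta+o_P(N^{-1/2})$ (van der Vaart, 2000, Chapter 5).

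An *allocation* is any rule, possibly randomized and depending on all the data, that partitions the indices into sets $\mathcal S_1,\dots,\mathcal S_K$. Worker $k$ holds the $n_k$ records indexed by $\mathcal S_k$.

In each round of an *$R$-round protocol*, the Master broadcasts a message and all workers reply simultaneously. Everyone may randomize and may see all earlier rounds. Messages are finite strings of any length. The estimator $\hat\theta$ is computed from the transcript $T$. The protocol may depend on the loss, but not on $P$ or the allocation.

The protocol is *$(\varepsilon,\delta)$-private* if, for each worker, each behavior of the other parties, and all local data sets $D,D'$ that differ by the replacement of one record,
$$\mathbb P(T\in E\mid D)\le e^{\varepsilon}\,\mathbb P(T\in E\mid D')+\delta\quad\text{for all events }E.$$
This is the usual notion of privacy without a trusted server (Lowy and Razaviyayn, 2023). The protocol is *efficient* if $\hat\theta-\bar\theta=o_P(N^{-1/2})$, uniformly over the admissible $P$ and all allocations.

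We treat two settings for a loss of smoothness $s$.

- In the *correctly specified setting*, $l(z;\theta)=-\log p(y\mid x;\theta)$, and $Y$ given $X$ has density $p(\cdot\mid X;\theta^*)$. The law of $X$ is unknown. Put $\beta=s$.
- In the *general setting*, no model is assumed. Put $\beta=s-1$.

In both settings, write
$$m=N\varepsilon/\sqrt K,\qquad \kappa_R=\beta+\beta^2+\cdots+\beta^R .$$

### 2.2. The PLEE algorithm

The private localized estimating equation (PLEE) algorithm releases an estimating function on a sequence of shrinking cubes. In the general setting this function is $\psi_\vartheta(z;\theta)=\nabla l(z;\theta)$, and the index $\vartheta$ plays no role. In the correctly specified setting it is
$$\psi_\vartheta(z;\theta)=\nabla l(z;\vartheta)-\int\nabla l(y',x;\vartheta)\,p(y'\mid x;\theta)\,dy'. \tag{1}$$
Freezing the score at a rough value $\vartheta$ makes (1) as smooth in $\theta$ as the likelihood. This accounts for the two values of $\beta$.

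**Release on a cube.** Let $\mathcal C\subseteq\Theta$ be a cube of side $\rho$, and put $J=\lceil(2/d)\log_2m\rceil$. At level $j$, split $\mathcal C$ into $2^{jd}$ equal cubes. Let $\mathcal T_j$ replace a function, on each of them, by its Taylor polynomial of degree $\beta-1$ at the center. Set $\mathcal T_{-1}=0$. For $j=0,\dots,J$, worker $k$ lists the coefficients of
$$\frac1N\sum_{i\in\mathcal S_k}(\mathcal T_j-\mathcal T_{j-1})\psi_\vartheta(Z_i;\cdot)$$
on all level-$j$ cubes, each rescaled to unit size. By Lemma 1, this list has Euclidean sensitivity at most
$$\Delta_0=C/N,\qquad \Delta_j=C\,2^{jd/2}(\rho2^{-j})^\beta/N\quad(j\ge1). \tag{2}$$
The worker privatizes each list. The Master adds the resulting piecewise polynomials over levels and workers, and obtains an estimate $\hat\Psi$ of $P_N\psi_\vartheta$. Polynomial approximation was used for private function release by Aldà and Rubinstein (2017) and Wang et al. (2018).

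**Noise.** In total, each worker sends $n_*=O(\log^{d+1}N)$ lists. To each entry of a list of sensitivity $\Delta$, it adds independent Gaussian noise with standard deviation $2\Delta n_*\varepsilon^{-1}\sqrt{\log(2n_*/\delta)}$, and rounds to a multiple of $N^{-3}$. Each list is then $(\varepsilon/n_*,\delta/n_*)$-private, and these parameters add under adaptive composition (Dwork and Roth, 2014).

Let $\mathcal G$ be a regular grid in $\Theta$ with spacing $1/\log N$. Set $\rho_0=2$ and
$$\rho_t=N^{-1/2}+(\log N)^{d+4}\big(m^{-1}+\rho_{t-1}^{\beta}m^{-2\beta/d}\big). \tag{3}$$

**Algorithm 1. The PLEE algorithm**

*Round 1.*

1. Each worker privatizes the list $N^{-1}\sum_{i\in\mathcal S_k}\{l(Z_i;\vartheta)-l(Z_i;0)\}$, $\vartheta\in\mathcal G$, whose sensitivity is at most $C|\mathcal G|^{1/2}/N$. It also releases $\psi_\vartheta$ on $\Theta$ for every $\vartheta\in\mathcal G$.
2. The Master selects the minimizer $\hat\vartheta$ of the summed noisy losses, and lets $\hat\Psi_1$ be the corresponding function. It takes $\hat\theta_1$ to minimize $\|\hat\Psi_1\|$ over the cube $\mathcal C_1$ of side $(\log N)^{-1/2}$ centered at $\hat\vartheta$.

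*Round $t=2,\dots,R$.*

1. The Master broadcasts $\hat\vartheta$ and the cube $\mathcal C_t$ of side $\rho_{t-1}$ centered at $\hat\theta_{t-1}$.
2. The workers release $\psi_{\hat\vartheta}$ on $\mathcal C_t$, giving $\hat\Psi_t$.
3. The Master takes $\hat\theta_t$ to minimize $\|\hat\Psi_t\|$ over $\mathcal C_t$.

The output is $\hat\theta_R$. Minimization is to within $1/N$, and a cube that leaves $\Theta$ is translated back into it.

## 3. Theoretical results

Theorems 1–3 use the following assumptions.

**Assumption 1.** For an integer $s\ge3$ and every $z$, the partial derivatives of $l(z;\cdot)$ of orders $1,\dots,s-1$ are bounded by $L$ and are $L$-Lipschitz.

**Assumption 2.** The minimizer $\theta^*$ lies in $[-1/2,1/2]^d$, and $Pl(\cdot;\theta)-Pl(\cdot;\theta^*)\ge\|\theta-\theta^*\|^2/L$ on $\Theta$.

**Assumption 3.** The numbers $d,s,L,R$ are fixed as $N\to\infty$. Moreover $K\le N$, $\varepsilon\le1$, $\delta=N^{-a}$ and $m\ge N^{a'}$, for fixed $a>2$ and $a'>0$.

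With $s=3$, Assumption 1 is the usual Lipschitz-Hessian condition, with bounds in place of moments. Assumption 2 combines identifiability with nonsingularity of $I$. Assumption 3 allows both a few large workers and very many small ones. Nothing is assumed about the local distributions.

**Theorem 1.** *Under Assumptions 1–3, in either setting, the PLEE algorithm is $(\varepsilon,\delta)$-private. Uniformly over $P$ and all allocations,*
$$\|\hat\theta_R-\bar\theta\|=o_P(N^{-1/2})+O_P\Big((\log N)^C\big(m^{-1}+m^{-2\kappa_R/d}\big)\Big).$$

Our main result is that no protocol does better, apart from the logarithm.

**Theorem 2.** *In each setting there are a loss and a constant $L_0$, depending only on $d$ and $s$, with the following property. Let $L\ge L_0$ and $K\ge4$, and let Assumption 3 hold. Then the loss satisfies Assumption 1, and for large $N$ every $(\varepsilon,\delta)$-private $R$-round protocol satisfies*
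$$\sup\ \mathbb P\Big\{\|\hat\theta-\theta^*\|\ge c\big(N^{-1/2}+m^{-1}+m^{-2\kappa_R/d}\big)\Big\}\ge\frac13 .$$
*The supremum is over allocations and over laws $P$ in that setting that satisfy Assumption 2. The constant $c>0$ depends only on $d,s,R$.*

The hard model is a binary regression in which a smooth functional covariate is evaluated at the unknown parameter, as in point-impact models (McKeague and Sen, 2010). Each worker holds only cases or only controls. The covariate has bumps at $R$ nested scales. To remove the bias caused by one scale, the Master must combine the workers' statistics at one particular bump, and the previous scale determines which bump that is. A worker sees it among more than $m^2$ similar ones, and privacy prevents the worker from reporting on all of them.

The lower-bound argument is precise enough to settle the boundary case, which gives an exact criterion.

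**Theorem 3.** *Let Assumption 3 hold, with $K\ge4$, $L\ge L_0$ and $m\asymp N^\mu$ for some $\mu\in(1/2,1]$. In either setting, every loss satisfying Assumption 1 admits a private $R$-round protocol that is efficient over the laws satisfying Assumption 2 if and only if*
$$d<4\mu(\beta+\beta^2+\cdots+\beta^R).$$

For $s=3$ and fixed $K$ and $\varepsilon$, the number of rounds needed is therefore
$$1+\lfloor\log_3(1+d/6)\rfloor\quad\text{(correctly specified)},\qquad 1+\lfloor\log_2(1+d/8)\rfloor\quad\text{(general)}.$$

This growth requires both privacy and non-random allocation. Without privacy, a raw pilot sample gives two rounds. With a fixed number of equal random parts, each worker can simulate Algorithm 1 on its own data, with as many rounds as it needs, and send the result. By Theorem 1, the average of these results is private and efficient after one round.

Theorem 1 also shows that one round suffices for infinitely smooth losses in fixed dimension, such as logistic regression with bounded covariates. That conclusion does not survive when the dimension grows, even as an arbitrarily small power of $N$. Let $F(u)=1/(1+e^{-u})$. Let $\mathcal P_d$ consist of the laws with
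$$\mathbb P(Y=1\mid X)=F(\alpha+v^\top X),\qquad |\alpha|\le1,\quad\|v\|=1,$$
whose covariate density is within a factor $2$ of that of the equal mixture of $\mathcal N(-v,\mathrm{Id})$, $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(v,\mathrm{Id})$ on $\mathbb R^d$.

**Theorem 4.** *For each integer $b\ge2$ there is $c>0$ such that the following holds for large $d$, for $d^2\le N\le d^{b}$ and for $K\ge2$. For every $(1,N^{-2})$-private one-round protocol, some law in $\mathcal P_d$ and some allocation give*
$$\mathbb P\big\{|\hat\alpha-\alpha|\ge c\sqrt{d/N}\big\}\ge1/3 .$$

Thus, in a correctly specified and well-conditioned logistic regression, a private one-round method misses the rate $N^{-1/2}$ for a single coefficient by a factor of order at least $\sqrt d$.

## 4. Conclusion

We have determined the error of private estimation from non-randomly distributed data for every number of rounds, up to logarithms, and the number of rounds needed for efficiency exactly. This number grows with the logarithm of the dimension. It depends on the smoothness of the loss and on whether the model is correct.

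Several limitations remain. Theorems 2 and 3 concern the worst model in a smoothness class. The hard covariates take polynomially many bits to describe, and simpler covariates may allow fewer rounds. The PLEE algorithm sends about $m^2$ numbers per worker, so it economizes on rounds but not on bits. We have not determined the exact rate for $K\in\{2,3\}$ or for $\delta=0$, although the lower bounds apply when $\delta=0$. Finally, secure multiparty computation lies outside our privacy model.

## Appendix A. Proof of main results

Constants $c,C>0$ depend only on the quantities held fixed, and may change from line to line. We first state four lemmas.

**Lemma 1.** *Under Assumptions 1–3, the following hold in either setting.*

*(i) The derivatives of $\psi_\vartheta(z;\cdot)$ of orders $0,\dots,\beta-1$ are bounded by $C$ and are $C$-Lipschitz. Moreover $P\psi_\vartheta(\cdot;\theta^*)=0$, and*
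$$\|\psi_\vartheta(z;\theta^*)-\nabla l(z;\theta^*)\|+\|P\partial_\theta\psi_\vartheta(\cdot;\theta^*)-I\|\le C\|\vartheta-\theta^*\|.$$

*(ii) The sensitivity bounds (2) hold. For any data and any cube $\mathcal C\subseteq\Theta$ of side $\rho$,*
$$\mathbb E\sup_{\mathcal C}\|\hat\Psi-P_N\psi_\vartheta\|\le C(\log N)^{d+3}\big(m^{-1}+\rho^\beta m^{-2\beta/d}\big).$$

For the next two lemmas, fix the index sets and suppose that the records are independent. Let $T^t$ be the first $t$ rounds of a private protocol with $\varepsilon\le1$. Given the local data sets $D_k$,
$$\mathbb P(T^t\mid D_1,\dots,D_K)=f_0^t(T^t)\prod_k r_k^t(T^t;D_k). \tag{4}$$
Here $f_0^t$ is the probability of the recorded broadcasts, and $r_k^t$ that of worker $k$'s recorded replies, when each party is fed the preceding messages. In particular, the $D_k$ are independent given $T^t$.

**Lemma 2.** *Let $Q$ be the law of $Z_i$. The conditional density of $Z_i$ given $T^t$, relative to $Q$, can be written as $1+w_1+w_2$, where $|w_1|\le2\varepsilon$, $\|w_2\|_{L^1(Q)}\le4$ and $\mathbb E\|w_2\|_{L^1(Q)}\le2\delta$.*

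**Lemma 3.** *For each $i$, let $g_{i1}(Z_i),\dots,g_{iM}(Z_i)$ be centered, uncorrelated and bounded by $2$ in absolute value. Then*
$$\frac1M\sum_{j=1}^M\mathbb E\Big|\mathbb E\Big[\sum_i g_{ij}(Z_i)\Bigm|T^t\Big]\Big|\le C\Big(\sum_kn_k^2\Big)^{1/2}\Big(\frac{\varepsilon}{\sqrt M}+\sqrt\delta\Big).$$

**Lemma 4.** *Let $\Pi_\lambda=f_0\prod_\tau f_{\tau,\lambda}$, $0\le\lambda\le1$, be probability mass functions with finitely many positive factors, each continuous and piecewise $C^1$ in $\lambda$. Put $\omega(x)=1-\min(x,1/x)$. Then*
$$\mathrm{TV}(\Pi_0,\Pi_1)\le\sum_\tau\mathbb E_{\Pi_0}\,\omega(f_{\tau,1}/f_{\tau,0}), \tag{5}$$
*and, for each $\tau$,*
$$\mathbb E_{\Pi_0}\,\omega(f_{\tau,1}/f_{\tau,0})\le\int_0^1\sum_{\tau'}\mathbb E_{\Pi_\lambda}\big|\partial_\lambda\log f_{\tau',\lambda}\big|\,d\lambda. \tag{6}$$

Lemma 3 is a form of the fingerprinting and Fisher-information bounds of Bun et al. (2014) and Cai et al. (2024). Lemma 4 plays the role of the cut-and-paste inequalities of Bar-Yossef et al. (2004).

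### A.1. Proof of Theorem 1

Privacy was checked in Section 2.2. By Hoeffding's inequality and the Gaussian tail bound, the summed noisy losses differ from $P\{l(\cdot;\vartheta)-l(\cdot;0)\}$ by $o_P(\log^{-2}N)$, uniformly on $\mathcal G$. The grid point nearest to $\theta^*$ has excess risk at most $C\log^{-2}N$. By Assumption 2, with probability tending to one,
$$\|\hat\vartheta-\theta^*\|\le C/\log N .$$
Only boundedly many grid points satisfy this inequality, so variance bounds for a fixed $\vartheta$ carry over to $\hat\vartheta$.

Write $\Psi=P_N\psi_{\hat\vartheta}$, and let $\mathcal U$ be the ball of radius $C(\log N)^{-1/2}$ about $\theta^*$. Since $\beta\ge2$, Lemma 1(i) and Chebyshev's inequality give
$$\Psi(\theta^*)=P_N\nabla l(\cdot;\theta^*)+o_P(N^{-1/2}),\qquad\sup_{\mathcal U}\|\partial\Psi-I\|=o_P(1).$$
Hence $\Psi(\bar\theta)=o_P(N^{-1/2})$. The eigenvalues of $I$ are at least $2/L$. So, with probability tending to one, $\|\Psi(\theta)-\Psi(\theta')\|\ge\|\theta-\theta'\|/L$ on $\mathcal U$, and $\bar\theta\in\mathcal C_1\subseteq\mathcal U$.

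Suppose that $\bar\theta\in\mathcal C_t\subseteq\mathcal U$, and put $\mathcal E_t=\sup_{\mathcal C_t}\|\hat\Psi_t-\Psi\|$. The definition of $\hat\theta_t$ gives
$$\|\hat\theta_t-\bar\theta\|\le L\big(2\|\Psi(\bar\theta)\|+2\mathcal E_t+N^{-1}\big). \tag{7}$$
The noise in $\hat\Psi_t$ is independent of $\hat\vartheta$ and $\mathcal C_t$, so Lemma 1(ii) applies with $\rho=\rho_{t-1}$. By (3), the right side of (7) is $o_P(\rho_t)$. Thus $\bar\theta\in\mathcal C_{t+1}\subseteq\mathcal U$ with probability tending to one.

Finally, $\kappa_t=\beta(\kappa_{t-1}+1)$ and $N^{-\beta/2}\le m^{-1}$. Induction in (3) therefore gives
$$\rho_{t-1}^\beta m^{-2\beta/d}\le(\log N)^C\big(m^{-1}+m^{-2\kappa_t/d}\big).$$
The theorem follows from (7) with $t=R$. ∎

### A.2. Proof of Theorem 2

The main step is the following claim. For every integer $q\ge1$ and every private $R$-round protocol, there are an admissible $P$, an allocation and a sign $\sigma$ such that
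$$\mathbb P\big\{\sigma\, e_1^\top(\hat\theta-\theta^*)\le-cq^{-\kappa_R}\big\}\ge\tfrac12-C\zeta,\qquad \zeta=mq^{-d/2}+N\sqrt\delta. \tag{8}$$
Here $e_1,\dots,e_d$ is the standard basis, and $c,C$ do not depend on $q$.

The argument resembles pointer chasing (Nisan and Wigderson, 1993). The additional difficulty is that the workers' laws must add up to an exact regression model, so their inputs cannot be chosen independently.

**Step 1. The loss.** Let $Y\in\{\pm1\}$ and $X=(W,\phi)$. Here $W\in\{\pm e_1,\dots,\pm e_d\}$, and $\phi$ is a function on $\Theta$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1/(2d^2)$. In the correctly specified and general settings we take, respectively,
$$p(y\mid x;\theta)=\tfrac12+\tfrac y4\{W^\top\theta-\phi(\theta)\},\qquad l(z;\theta)=\tfrac12(2y-W^\top\theta)^2-\phi(\theta).$$
Since $p\ge1/8$, Assumption 1 holds for large $L$.

Below, $W$ is always uniform. In the first setting, the regression functions at $\theta$ and $\theta^*$ are then at $L^2$ distance at least $\|\theta-\theta^*\|/(4\sqrt d)$. Pinsker's inequality gives the quadratic growth in Assumption 2. In the second setting, the risk has Hessian at least $\mathrm{Id}/(2d)$, so quadratic growth holds at any stationary point.

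**Step 2. The covariates.** Let $G=(8q)^{-1}\{\pm1,\dots,\pm q\}^d$. For a small constant $c_1$, put
$$\eta_0=c_1,\qquad h_j=\frac{\eta_{j-1}}{16q},\qquad\eta_j=c_1h_j^\beta\quad(1\le j\le R).$$
Then $\eta_R=cq^{-\kappa_R}$.

Consider the tree whose nodes at depth $j\le R$ are the sequences $v=(g_0,\dots,g_{j-1})\in G^j$. For $j\ge1$, attach to $v$ the open cube with center $\theta_v=\sum_{i<j}\eta_ig_i$ and half-side $h_j$. Cubes of siblings are disjoint, and the cube of a child lies in the central half of the cube of its parent.

Fix a smooth function $\chi$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. For $v$ of depth $j\ge1$, set $\chi_v(\theta)=\eta_j\chi((\theta-\theta_v)/h_j)$.

A covariate is specified by a basis vector $e$ and by one bit $x_v\in\{\pm1\}$ for each node, including the root $\varnothing$. Put $W=x_\varnothing e$. In the two settings put, respectively,
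$$\phi(\theta)=\sum_{v\ne\varnothing}x_v\chi_v(\theta),\qquad \phi(\theta)=\sum_{v\ne\varnothing}x_v\chi_v(\theta)\,W^\top(\theta-\theta_v).$$
At most $R$ terms are nonzero at any point. By the choice of $\beta$, their derivatives of order at most $s$ are $O(c_1)$. So $\phi$ is admissible for small $c_1$.

**Step 3. The law and the allocation.** Draw $u_0,\dots,u_R$ independently and uniformly from $G$, and put
$$\theta^*=\sum_{j=0}^R\eta_ju_j,\qquad v_j=(u_0,\dots,u_{j-1}),\qquad b_j=x_{v_j}.$$
We call $v_0=\varnothing,v_1,\dots,v_R$ the *path*. Let $e$ and $b_0$ be independent and uniform. Given them, let $b_1,\dots,b_R$ be independent with means $W^\top u_j$. Let $Y$ have conditional mean
$$\frac12\Big(W^\top\theta^*-\sum_{j\ge1}\eta_jb_j\Big)=\frac12\eta_0W^\top u_0-\frac12\sum_{j\ge1}\eta_j(b_j-W^\top u_j). \tag{9}$$
The terms on the right are martingale differences. Hence $(Y,e)$ is uniform, and the law of $(Y,e,b_0,\dots,b_j)$ depends only on $u_0,\dots,u_j$. The same is then true of the function
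$$\bar a_j=\mathbb E[b_j\mid Y,e,b_{<j}].$$
For small $c_1$ we have $|\bar a_j|\le1/4$.

We next realize this law jointly with an auxiliary sign $V$, and call $\tau=(Y,V)$ the *type* of the record. Draw further parameters $\xi_j(e,b_{<j})$, independent and uniform on $[-1/4,1/4]$, one for each $j$ and each value of $(e,b_{<j})$. Start with $(Y,V,e)$ uniform, and generate $b_0,\dots,b_R$ in turn with conditional means
$$a_{\tau,j}(e,b_{<j})=\bar a_j+V\,\pi_j(-V)\,\xi_j(e,b_{<j}). \tag{10}$$
Here $\pi_j$ is the conditional law of $V$ given $(Y,e,b_{<j})$ under the construction so far.

The last term of (10) averages to zero under $\pi_j$, so the law of $(Y,e,b_0,\dots,b_R)$ is unchanged. Also $|a_{\tau,j}|\le1/2$. Each bit thus changes the odds of $V$ by a factor of at most $3$, and $\pi_j\ge1/(1+3^j)$. Since $\pi_j$ depends only on $(u_i,\xi_i)_{i<j}$, we obtain the following property.

> **(D)** For each fixed $\tau$, given $(u_i,\xi_i)_{i<j}$, the pair $(u_j,a_{\tau,j})$ has density at most $C$ relative to the uniform law on $G\times[-1/2,1/2]^{d2^j}$.

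It remains to generate the bits off the path. A *table* at a node of depth $j$ is an element of $[-1/2,1/2]^{d2^j}$. It gives the mean of that node's bit as a function of $e$ and the bits of its ancestors. Tables at all nodes define a law for the covariate: draw $e$ uniformly, then draw the bits from the root downwards.

Draw an independent uniform *decoy* table at every node. A record of type $\tau$ uses the table $a_{\tau,j}$ at $v_j$ and the decoy at every other node. The decoys are common to all types, and no node off the path has a descendant on it. So the bits off the path are independent of $\tau$ given $(e,b_0,\dots,b_R)$, and (9) equals $\mathbb E[Y\mid X]$.

For each value of the parameters $u$, $\xi$ and the decoys, this defines a law $P$. Near $\theta^*$ we have $\chi_{v_j}\equiv\eta_j$, and every other $\chi_v$ vanishes. In the first setting, (9) therefore says that the model holds at $\theta^*$. In the second, it gives $P\nabla l(\cdot;\theta^*)=0$. So $P$ is admissible.

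Reserve $\lfloor K/4\rfloor$ workers for each type. To allocate a record, draw $V$ from its conditional law given the record, and choose a worker of the resulting type uniformly. Types are uniform, so the index sets are independent of all parameters, and
$$\mathbb E\sum_kn_k^2\le3N^2/K. \tag{11}$$
Given the parameters and the index sets, the records are independent.

**Step 4. Each round reveals one more depth.** Fix the index sets, and for now let the four types use arbitrary tables. By (4), the law of $T^t$ is $f_0^t\prod_\tau f_\tau^t$, where $f_\tau^t$ depends only on the tables of type $\tau$. Every configuration of bits has positive probability, so the support of $T^t$ does not depend on the tables.

The factor $f_\tau^t$ depends on the transcript only through $T_\tau^t$, which consists of $T^{t-1}$, the $t$-th broadcast, and the $t$-th replies of the workers of type $\tau$. The conditional law of $T_\tau^t$ given $T^{t-1}$ also depends only on the tables of type $\tau$.

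The score of one record for the entry $A_v(\iota)$ of the table at $v$ is
$$\mathbf 1\{(e,\text{ancestor bits of }v)=\iota\}\,\frac{x_v}{1+A_v(\iota)x_v}.$$
These scores are bounded by $2$. For distinct nodes they are martingale differences in the order of generation, and hence uncorrelated. The derivative of $\log f_\tau^t$ is the conditional expectation, given $T^t$, of the sum of the scores over records of type $\tau$. Lemma 3 therefore gives, for any tables and any $M$ entries at distinct nodes,
$$\frac1M\sum_{\text{entries}}\mathbb E\,|\partial\log f_\tau^t|\le C\Big(\sum_kn_k^2\Big)^{1/2}\Big(\frac\varepsilon{\sqrt M}+\sqrt\delta\Big). \tag{12}$$

Say that type $\tau$ is at *level* $n\in\{-1,\dots,R\}$ if it uses $a_{\tau,j}$ at $v_j$ for $j\le n$, and decoys everywhere else. Write $f_\tau^t[n]$ for its factor. Let $\Pi^t[n]$ be the law of $T^t$ when all types are at level $n$. The true law is $\Pi^t[R]$. Define $\mathcal D_0=0$ and
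$$\mathcal D_t=\mathbf E\sum_\tau\sum_{n=t}^R\mathbb E_{\Pi^t[t-1]}\ \omega\Big(\frac{f_\tau^t[n]}{f_\tau^t[t-1]}\Big),$$
where $\mathbf E$ averages over the parameters and the index sets. By (5), whenever every type is at some level $\ge t-1$,
$$\mathbf E\,\mathrm{TV}\big(\text{law of }T^t,\ \Pi^t[t-1]\big)\le\mathcal D_t. \tag{13}$$
We show that
$$\mathcal D_t\le4R\,(2\mathcal D_{t-1}+C\zeta). \tag{14}$$

Fix $\tau$ and $n\ge t$. In the *reference system*, type $\tau$ is at level $t-1$ and the other types are at level $t-2$. By (13) for $t-1$, the laws of $T^{t-1}$ in this system and in the system with all levels equal to $t-1$ are within $2\mathcal D_{t-1}$ on average. Type $\tau$ has the same tables in both, so the same bound holds for $T_\tau^t$. Since $0\le\omega\le1$, it suffices to prove
$$\mathbf E\,\mathbb E_{\rm ref}\ \omega\big(f_\tau^t[n]/f_\tau^t[t-1]\big)\le C\zeta. \tag{15}$$

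The inner expectation in (15) is a nonnegative function of the index sets, the decoys, $(u_i,\xi_i)_{i\le t-2}$ and $(u_j,a_{\tau,j})_{j\ge t-1}$. By (D), applied from $j=R$ downwards, we may replace the last collection by independent uniform variables at the cost of a constant factor.

In the reference system, all types use the decoys at depths $\ge t$. Now move the tables at $v_t,\dots,v_n$ from their decoy values to $a_{\tau,t},\dots,a_{\tau,n}$. Do this one scalar entry at a time, and *for all four types together*. There are at most $d2^{R+1}$ moves, and at the end type $\tau$ is at level $n$. Apply (6) to this sequence of moves.

Consider the move of an entry at $v_j$. Enlarge its range of integration to $[-1/2,1/2]$, which amounts to making that entry uniform. The common tables at depths $\ge t$ are then independent and uniform, whatever the path is. The tables at smaller depths do not involve $u_{t-1},\dots,u_R$. Consequently, given $v_{t-1}$ and all the current tables, $v_j$ is uniform over the depth-$j$ descendants of $v_{t-1}$. There are at least $q^d$ of these. By (12) and (11), the move contributes at most $C\zeta$ on average.

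This proves (15) and (14). Hence $\mathcal D_R\le C\zeta$.

**Step 5. Conclusion.** Put $\theta^\circ=\sum_{j<R}\eta_ju_j$ and $\sigma=\operatorname{sign}(e_1^\top u_R)$. The event $\mathcal A=\{|e_1^\top u_R|\ge1/16\}$ has probability at least $1/2$. Under $\Pi^R[R-1]$, the pair $(\hat\theta,\theta^\circ)$ is independent of $u_R$. So, given $\mathcal A$, the event $\{\sigma e_1^\top(\hat\theta-\theta^\circ)\le0\}$ has probability at least $1/2$.

By (13), its conditional probability under the true law is at least $1/2-2\mathcal D_R$. On $\mathcal A$ it implies $\sigma e_1^\top(\hat\theta-\theta^*)\le-\eta_R/16$. Some fixed value of the parameters therefore satisfies (8).

Take $q=\lceil(Bm)^{2/d}\rceil$ for a large constant $B$. Then $\zeta\le1/B+o(1)$, and (8) gives the term $m^{-2\kappa_R/d}$.

For the other two terms, take $\phi=0$, $\mathbb E[Y\mid W]=\lambda W^\top e_1/2$ and uniformly random allocation, so that $\theta^*=\lambda e_1$. The score of the transcript in $\lambda$ has mean absolute value at most $C\sqrt N$ by Jensen's inequality. It is also at most $Cm$, by Lemma 3 with $M=1$. The laws at $\lambda=0$ and $\lambda=c\max(N^{-1/2},m^{-1})$ are thus within $1/3$ in total variation. Under one of them, the error is at least half the separation with probability at least $1/3$. Taking the largest of the three terms proves the theorem. ∎

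### A.3. Proof of Theorem 3

If $d<4\mu\kappa_R$, both $m^{-1}$ and $m^{-2\kappa_R/d}$ are smaller than $N^{-1/2}$ by a power of $N$. Theorem 1 then gives efficiency. If $d>4\mu\kappa_R$, Theorem 2 excludes even the rate $N^{-1/2}$.

Let $d=4\mu\kappa_R$. With $q=\lceil(Bm)^{2/d}\rceil$ and $B\ge1$, (8) becomes
$$\mathbb P\big\{\sigma\sqrt N\,e_1^\top(\hat\theta-\theta^*)\le-cB^{-1/(2\mu)}\big\}\ge\tfrac12-C/B-o(1).$$
For an efficient protocol, $\sqrt N e_1^\top(\hat\theta-\theta^*)$ is, up to $o_P(1)$, a normalized sum of centered, uniformly bounded i.i.d. variables. By the central limit theorem along subsequences, the probability above is at most $\frac12-c'B^{-1/(2\mu)}+o(1)$. The constants do not depend on $B$, and $1/(2\mu)<1$. For large $B$ this is a contradiction. ∎

### A.4. Proof of Theorem 4

We embed a hidden-direction family, of the kind introduced by Diakonikolas et al. (2017), in the logistic model. Code $Y\in\{0,1\}$ and put $k=4b+4$.

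The functions $u^jF(u)$ and $u^j(1-F(u))$, $0\le j<k$, are linearly independent because $e^u$ is not rational. Their Gaussian inner products with a continuous, compactly supported function $w$ can therefore be prescribed freely. Choose $w$ so that
$$h_1=1+Fw,\qquad h_0=-1+(1-F)w$$
are orthogonal under $\mathcal N(0,1)$ to all polynomials of degree below $k$. These functions are bounded and satisfy $h_1(1-F)-h_0F=1$.

Let $U=\mathcal N(0,\mathrm{Id})\otimes\mathrm{Unif}\{0,1\}$ and $H_v(z)=h_y(v^\top x)$. By the Hermite expansion,
$$\Gamma(v,v'):=U(H_vH_{v'})\quad\text{satisfies}\quad|\Gamma(v,v')|\le C|v^\top v'|^k .$$

Put $u=v^\top x$, $t=2c\sqrt{d/N}$, $A=(1+e^{-t})(1+e^{1/2})$ and $\eta=6(1-e^{-t})/A$. Define probability densities relative to $U$ by
$$p_0(1,x)=\frac{2e^{-t}}A(1+e^u),\qquad p_0(0,x)=\frac2A(1+e^{-u}),\qquad p_1=p_0+\frac\eta3H_v .$$
Under $p_0$ the odds are $e^{u-t}$, so $\alpha=-t$. Also
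$$p_1(1,x)(1-F(u))-p_1(0,x)F(u)=\frac{2(e^{-t}-1)}A+\frac\eta3=0,$$
so $p_1$ is a logistic model with $\alpha=0$. For large $d$, both laws belong to $\mathcal P_d$ and $p_0\ge1/3$.

Allocate the part $U/3$ of the first law, and the part $(1+\eta H_v)U/3$ of the second, to worker 1. The remainder is the same in both cases and goes to worker 2. Condition on the index sets, which have the same law in both cases. Let $T_1$ consist of the broadcast and worker 1's reply. It suffices to show that its two laws are $o(1)$ apart in total variation, on average over $v$ uniform on $\{\pm d^{-1/2}\}^d$.

Number worker 1's records $1,\dots,n$, and take expectations with these records i.i.d. from $U$. Put $\Lambda_{i,v}=\prod_{j<i}(1+\eta H_v(Z_j))$. Telescoping the likelihood ratio bounds the total variation by
$$\eta\sum_{i\le n}\mathbb E\big[\Lambda_{i,v}\,|\mathbb E[H_v(Z_i)\mid T_1,Z_{<i}]|\big].$$
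Apply Lemma 2 conditionally on $Z_{<i}$. The resulting $w_1,w_2$ do not depend on $v$. The part $w_2$ contributes at most $C\delta$ to each expectation.

For $w_1$, consider the operator $\mathcal K_i=\mathbb E_v[\Lambda_{i,v}H_v\otimes H_v]$ on $L^2(U)$. Since $\mathbb E\Lambda_{i,v}=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_v\mathbb E\big[\Lambda_{i,v}|\langle w_1,H_v\rangle|\big]\le\big(\mathbb E\langle w_1,\mathcal K_iw_1\rangle\big)^{1/2}\le C\big(\mathbb E\|\mathcal K_i\|_{\rm HS}^2\big)^{1/4}.$$
The variable $\sqrt d\,v^\top v'$ is sub-Gaussian, and $N\eta^2\le Cc^2d$. So, for small $c$,
$$\mathbb E\|\mathcal K_i\|_{\rm HS}^2=\mathbb E_{v,v'}\big[(1+\eta^2\Gamma)^{i-1}\Gamma^2\big]\le C\,\mathbb E\big[e^{Cc^2d(v^\top v')^2}(v^\top v')^{2k}\big]\le Cd^{-k}.$$
The average total variation is at most $CN(d^{-k/4}+\delta)=o(1)$. Hence, for some $v$, one of the two laws gives $|\hat\alpha-\alpha|\ge t/2$ with probability at least $1/3$. ∎

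## Appendix B. Proof of the auxiliary lemmas

### B.1. Proof of Lemma 1

(i) In the general setting the claims follow directly from the assumptions. In the correctly specified setting, $p=e^{-l}$. Its derivatives in $\theta$ of order at most $s-1$ are bounded by $Cp(y\mid x;0)$, and are Lipschitz with that constant. We may therefore differentiate under the integral in (1), which gives the smoothness claim.

The conditional mean of (1) given $X$ vanishes at $\theta=\theta^*$. At $\vartheta=\theta=\theta^*$, (1) equals $\nabla l$, and its expected Jacobian is $P(\nabla l\nabla l^\top)=I$. Both (1) and its Jacobian are Lipschitz in $\vartheta$.

(ii) By (i), $\|\mathcal T_j\psi_\vartheta-\psi_\vartheta\|_\infty\le C(\rho2^{-j})^\beta$. Norms on polynomials of bounded degree are equivalent. So, for $j\ge1$, each of the $O(2^{jd})$ rescaled coefficients of $(\mathcal T_j-\mathcal T_{j-1})\psi_\vartheta$ is at most $C(\rho2^{-j})^\beta$. Those at level $0$ are at most $C$. This proves (2).

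After summation over workers, each level-$j$ coefficient has Gaussian noise with standard deviation at most $C\sqrt K\,\Delta_j\varepsilon^{-1}(\log N)^{d+3/2}$. Taking the maximum over coefficients costs a factor $C\sqrt{\log N}$. There are $O(\log N)$ levels, and $2^{Jd/2}\asymp m$, so
$$\max_{j\le J}\sqrt K\,\Delta_j/\varepsilon\le C\big(m^{-1}+\rho^\beta m^{-2\beta/d}\big).$$
The truncation error is at most $C\rho^\beta m^{-2\beta/d}$, and the rounding error is $o(1/N)$. ∎

### B.2. Proof of Lemma 2

Let $w$ be the density of the joint law of $(Z_i,T^t)$ relative to the product of its marginals. Average the privacy inequality over the other records and over a replacement for $Z_i$. This shows that each of these two laws is at most $e^\varepsilon$ times the other, plus $\delta$, on every event.

Apply this to $\{w>e^\varepsilon\}$ and $\{w<e^{-\varepsilon}\}$. Under the product law,
$$\mathbb E(w-e^\varepsilon)_+\le\delta,\qquad\mathbb E(e^{-\varepsilon}-w)_+\le\delta .$$
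Let $1+w_1$ be $w$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, and let $w_2$ be the remainder. Then $|w_1|\le e^\varepsilon-1\le2\varepsilon$, $\|w_2\|_{L^1(Q)}\le1+e^\varepsilon\le4$ and $\mathbb E\|w_2\|_{L^1(Q)}\le2\delta$. ∎

### B.3. Proof of Lemma 3

By Lemma 2, $\mathbb E[g_{ij}(Z_i)\mid T^t]=\langle w_1,g_{ij}\rangle+\langle w_2,g_{ij}\rangle$. Bessel's inequality gives $\sum_j\langle w_1,g_{ij}\rangle^2\le16\varepsilon^2$. Also $\mathbb E\langle w_2,g_{ij}\rangle^2\le32\delta$. Thus
$$\frac1M\sum_j\mathbb E\big(\mathbb E[g_{ij}(Z_i)\mid T^t]\big)^2\le C(\varepsilon^2/M+\delta).$$

Put $G_{kj}=\sum_{i\in\mathcal S_k}g_{ij}(Z_i)$. For $k\ne k'$, the conditional independence in (4) gives
$$\mathbb E\big[\mathbb E[G_{kj}\mid T^t]\,\mathbb E[G_{k'j}\mid T^t]\big]=\mathbb E[G_{kj}G_{k'j}]=0 .$$
Hence
$$\mathbb E\Big(\sum_k\mathbb E[G_{kj}\mid T^t]\Big)^2\le\sum_kn_k\sum_{i\in\mathcal S_k}\mathbb E\big(\mathbb E[g_{ij}(Z_i)\mid T^t]\big)^2 .$$
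Average over $j$ and apply the Cauchy–Schwarz inequality. ∎

### B.4. Proof of Lemma 4

Write $x_\tau=f_{\tau,1}/f_{\tau,0}$. Then $\mathrm{TV}(\Pi_0,\Pi_1)=\mathbb E_{\Pi_0}(1-\prod_\tau x_\tau)_+$, and $(1-\prod_\tau x_\tau)_+\le\sum_\tau\omega(x_\tau)$. This is (5).

For (6), define for each outcome
$$S(\lambda)=\int_0^\lambda\sum_{\tau'}|\partial_u\log f_{\tau',u}|\,du .$$
Then $\Pi_\lambda\ge\Pi_0e^{-S(\lambda)}$. The right side of (6) is therefore at least
$$\mathbb E_{\Pi_0}\int_0^1e^{-S(\lambda)}S'(\lambda)\,d\lambda=\mathbb E_{\Pi_0}\big(1-e^{-S(1)}\big).$$
Since $S(1)\ge|\log x_\tau|$, this is at least $\mathbb E_{\Pi_0}\omega(x_\tau)$. ∎
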